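\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\vdashv}{\mathrel{\vdash\!\dashv}}
\newcommand{\rr}{\mathtt{r}}
\newcommand{\rb}{\bar{\mathtt{r}}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\pb}{\bar{\mathtt{p}}}
\newcommand{\ee}{\mathtt{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\sy}[1]{\mathsf{#1}}

\title{Maximality of the Aoto--Toyama Closing Patterns for\\
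Confluence of Non-Terminating Term Rewriting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aoto and Toyama proved that the union of a linear terminating term rewriting
system $\cS$ and a reversible system $\cP$ is confluent if the critical pairs
involving $\cS$ are closed by conversions of certain patterns, each with at
most one unrestricted $\cP$-step. We show that this set of patterns is maximal.
Add to it an arbitrary set of patterns, given as words in the available kinds
of steps. Then either every system that passes the new test already passes the
old one, or confluence is $\Pi^0_2$-complete on the systems that pass it. A
syntactic condition tells the two cases apart. If the new patterns give a gain
without the help of relative termination, hardness holds already when $\cP$
consists of the associativity and commutativity rules. For these rules,
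confluence also becomes $\Pi^0_2$-complete if any one of three side conditions
of Aoto and Toyama is removed: right-linearity in their linear criterion, and
parallel critical pairs or the variable condition in their left-linear
criterion. In contrast, right-linearity can be dropped if termination is
proved in a totally ordered monotone algebra.
\end{abstract}

\section{Introduction}

Many term rewriting systems (TRSs) of interest split into a terminating part
$\cS$ and a part $\cP$ whose steps can be undone, such as the rules
\[
(C)\quad x+y\to y+x \qquad\qquad (A)\quad (x+y)+z\to x+(y+z).
\]
If $\cS$ is left-linear and terminating \emph{modulo} $\cP$, confluence of
$\cS\cup\cP$ follows from joinability of critical pairs modulo $\cP$
\cite{Hue80}. Building on \cite{JKR83}, Aoto and Toyama \cite{AT12} assume only
that $\cS$ terminates relative to a chosen, possibly empty, set $\cP'$ of
oriented $\cP$-rules. The price is a list of restrictions. Besides steps of
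$\cS\cup\cP'$, the conversion that closes a critical pair may contain only one
$\cP$-step, and the steps must come in a prescribed order. Moreover $\cS$ must
be right-linear, unless one passes to parallel steps and parallel critical
pairs and checks a condition on variables.

These restrictions matter in practice. The reduction-preserving completion of
\cite{AT12} adds and replaces rules until they are met. It is known that they
cannot simply all be removed, since Huet's criterion fails under plain
termination \cite[Section 3]{NHM}. In this paper we determine how much room
there is in between. Two small examples show what can go wrong. In both, $\cP$
is $\{(C)\}$ or $\{(C),(A)\}$, the terms $\mathbf 0=\sy a+\sy b$ and
$\mathbf 1=\sy b+\sy a$ serve as bits, and $m$ denotes the majority of the bits
$i,j,k$.

\begin{exa}\label{exa:two}
Let $\cS_1$ consist of the eight ground rules
\[
\sy g(\mathbf 0,\mathbf 0,\mathbf 0)\to\sy L,\qquad
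\sy g(\mathbf 1,\mathbf 1,\mathbf 1)\to\sy R,\qquad
\sy g(i,j,k)\to\sy g(m,m,m)\quad\text{($i,j,k$ not all equal).}
\]
It is terminating and non-overlapping. A $\cP$-step on a left-hand side flips
one bit. Each resulting critical pair is joinable by $\cS_1$ or, like
$\langle\sy g(\mathbf 1,\mathbf 1,\mathbf 0),\sy g(\mathbf 0,\mathbf 0,\mathbf 0)\rangle$,
is closed by two $\cP$-steps. Yet $\sy g(\mathbf 0,\mathbf 0,\mathbf 0)$
rewrites by $\cS_1\cup\cP$ to both $\sy L$ and $\sy R$.
\end{exa}

\begin{exa}\label{exa:dup}
Let $\cS_2$ be obtained from $\cS_1$ by replacing the last six rules with
\[
\sy g(i,j,k)\to\sy{dup}(m)\quad\text{($i,j,k$ not all equal)},\qquad
\sy{dup}(x)\to\sy g(x,x,x).
\]
It is left-linear and non-overlapping, and it terminates by the argument of
Lemma~\ref{lem:dupswitch}. Now one $\cP$-step is enough for every critical
pair, as in
$\sy g(\mathbf 1,\mathbf 1,\mathbf 0)\to\sy{dup}(\mathbf 1)\leftrightarrow_\cP\sy{dup}(\mathbf 0)$.
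Again $\cS_2\cup\cP$ is not confluent.
\end{exa}

A counterexample refutes one relaxation. It leaves open whether another
relaxation works, and whether the failure could be detected by some further
test. We settle both questions for all relaxations obtained by admitting
further \emph{closing patterns}, that is, further words describing the kinds
and directions of the steps in the closing conversion. Our results are the
following.
\begin{enumerate}[(1)]
\item An extension of the abstract criterion of \cite{AT12} by closing patterns
is sound if and only if it applies to no new system. This holds if and only if
it avoids three syntactic obstructions (Theorem~\ref{thm:abstract}).
\item For TRSs with linear $\cS$, each such extension either gains nothing or
defines a class on which confluence is $\Pi^0_2$-complete, and so as hard as
for arbitrary TRSs (Theorem~\ref{thm:dichotomy}).
\item Confluence is $\Pi^0_2$-complete if two $\cP$-steps are allowed, for every
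non-trivial reversible $\cP$ (Theorem~\ref{thm:two}). For commutativity, with
or without associativity, the same holds if parallel critical pairs,
right-linearity or the variable condition is given up
(Theorems~\ref{thm:ordinary} and~\ref{thm:dup}).
\item If termination is proved in a totally ordered monotone algebra,
right-linearity is unnecessary, and in most closing patterns the single
$\cP$-step may be a multistep (Theorem~\ref{thm:total}).
\end{enumerate}
Results (1) and (2) concern criteria that contain the one of \cite{AT12} and
have the same termination hypothesis. They say nothing about criteria that
label steps or compare terms with the source of the critical pair.

Section 2 treats abstract systems. Section 3 transfers the result to TRSs.
Section 4 examines the side conditions, and Section 5 concludes.

\section{Maximality of the abstract criterion}

We first define closing patterns and criteria (subsection 1). We then identify
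three obstructions and turn each into a finite counterexample (subsection 2).
A descent argument shows that there are no others (subsection 3). Earlier work
is discussed at the end (subsection 4).

\subsection{Preliminaries}

A \emph{system} is a set with relations $\to$, $\vdashv$ and $\leadsto$ such
that $\vdashv$ is symmetric, ${\leadsto}\subseteq{\vdashv}$, and
${\to}\circ{\leadsto^*}$ is well-founded. We put
${\Rightarrow}={\to}\cup{\leadsto}$. Thus every $\Rightarrow$-sequence has only
finitely many $\to$-steps, and the relation
${\succ}={\Rightarrow^*}\circ{\to}\circ{\Rightarrow^*}$ is well-founded. The
system is \emph{plain} if ${\leadsto}=\emptyset$, and \emph{confluent} if
${\to}\cup{\vdashv}$ is confluent. The relation $\to$ is \emph{Church--Rosser
modulo} $\vdashv^*$ (CRM) if any two elements convertible by
${\to}\cup{\vdashv}$ are related by ${\to^*}\circ{\vdashv^*}\circ{\gets^*}$.
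This implies confluence of the system.

A pair $(b,c)$ is a \emph{peak} if $b\gets a\to c$ for some $a$, and a
\emph{cliff} if $b\vdashv a\to c$ for some $a$. Peaks and cliffs are the two
\emph{types} of \emph{divergences}. We call $a$ an \emph{apex} and $b,c$ the
\emph{ends}.

A \emph{pattern} is a word over the letters $\rr,\rb,\pp,\pb,\ee$. These stand
for $\to$, its inverse, $\leadsto$, its inverse, and $\vdashv$, respectively.
We write $b\,[w]\,c$, and say that $w$ \emph{closes} $(b,c)$, if there is a path
from $b$ to $c$ whose steps spell $w$. For a set $W$ of patterns, $[W]$ is the
union of the relations $[w]$ with $w\in W$. Let $D=\{\rr,\pp\}$,
$\bar D=\{\rb,\pb\}$ and
\[
\Phi_0=D^*\{\epsilon,\ee\}\bar D^*,\qquad
\Psi_0=\{\epsilon,\ee,\pp,\pb\}\bar D^*\ \cup\ \rr\,\Phi_0 .
\]
The choices $\pp,\pb$ in the first factor of $\Psi_0$ do not change the relation
$[\Psi_0]$, because they denote subsets of $\vdashv$. Note that
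$\rr^*\rb^*\subseteq\Psi_0\subseteq\Phi_0$ and that $[\Phi_0]$ is symmetric. A
pair closed by a pattern in $\rr^*\rb^*$ is \emph{joinable}.

\begin{defi}[criterion]
A \emph{criterion} is a pair $(\Phi,\Psi)$ of sets of patterns with
$\Phi\supseteq\Phi_0$ and $\Psi\supseteq\Psi_0$. A system \emph{satisfies} it if
every peak is in $[\Phi]$ and every cliff is in $[\Psi]$. The criterion is
\emph{sound} if every system satisfying it is confluent. It is \emph{redundant}
if every system satisfying it satisfies $(\Phi_0,\Psi_0)$.
\end{defi}

\begin{prop}[Theorem 2.2 of \cite{AT12}]\label{prop:AT}
In a system satisfying $(\Phi_0,\Psi_0)$, the relation $\to$ is CRM.
\end{prop}

\subsection{Obstructions and counterexamples}

Write a pattern as $w=\alpha\kappa\beta$, where $\alpha$ is its longest prefix
in $D^*$ and $\beta$ is its longest suffix in $\bar D^*$. We call $\kappa$ the
\emph{core} of $w$. It does not begin with a letter of $D$ or end with a letter
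of $\bar D$. We have $w\in\Phi_0$ if and only if $\kappa\in\{\epsilon,\ee\}$.
All other cores have length at least two, and we sort them into three kinds:
\begin{itemize}
\item the \emph{peak core} $\rb\rr$;
\item the \emph{cliff cores} $\ee\rr$, $\pb\rr$, $\rb\ee$ and $\rb\pp$;
\item all remaining cores, which we call \emph{wild}.
\end{itemize}
The peak core and the cliff cores are exactly those cores whose paths are
themselves divergences, read in one direction or the other. A pattern is
\emph{stationary} if it has such a core, $\alpha\in\pp^*$ and $\beta\in\pb^*$.
A pattern is \emph{allowed} for the type peak if it is in $\Phi$, and for the
type cliff if it is in $\Psi$.

\begin{defi}[obstructions]
The following three conditions on $(\Phi,\Psi)$ are called \emph{obstructions}.
\begin{enumerate}[(O1)]
\item Some pattern in $\Phi\cup\Psi$ has a wild core.
\item There is a non-empty set $T$ of types such that, for each $\tau\in T$,
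some stationary pattern allowed for $\tau$ has a core whose type is in $T$.
\item $\Psi$ contains a pattern $\gamma\beta$ with $|\gamma|\ge2$ and
$\beta\in\bar D^*$ such that $\gamma$ does not begin with $\rr$, $\gamma$ does
not end with a letter of $\bar D$, and $\beta\in\pb^*$ in case
$\gamma\in\{\ee\rr,\pp\rr,\pb\rr\}$.
\end{enumerate}
\end{defi}

A \emph{fork} is a finite system in which all elements are convertible and
which has two distinct $\to$-normal forms that take part in no $\vdashv$-step.
A fork is not confluent.

In the next two proofs, to \emph{attach} a word from $b$ to $c$ means to add a
path from $b$ to $c$ that spells the word and has new \emph{interior} elements.
Adding a step $a\leadsto a'$ includes adding $a\vdashv a'$, and $\vdashv$ is
always closed under symmetry.

\begin{lem}\label{lem:forkI}
If \textup{(O1)} or \textup{(O2)} holds, then some fork satisfies
$(\Phi,\Psi)$. If the patterns witnessing the obstruction contain neither $\pp$
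nor $\pb$, the fork is plain and each component of the graph of $\vdashv$ is a
tree or a cycle of even length.
\end{lem}

\begin{proof}
In case (O1), let $T=\{\tau\}$, where the pattern $w_\tau$ has a wild core and
is allowed for $\tau$. In case (O2), let $w_\tau$ $(\tau\in T)$ be the
stationary patterns. Write $w_\tau=\alpha_\tau\kappa_\tau\beta_\tau$ as above
and let $n=3+\max_\tau|w_\tau|$. Start with an element $m$ and two \emph{chains}:
\[
m\to x_0\to x_1\to\cdots\to x_n,\qquad m\to y_0\to y_1\to\cdots\to y_n .
\]
If $\text{cliff}\in T$, add $x_0\vdashv y_0$. If $\pp$ or $\pb$ occurs in some
$w_\tau$, add the loops $x_i\leadsto x_i$ and $y_i\leadsto y_i$ for $i<n$. Put
\[
B=\begin{cases}
\{(x_0,y_0),(y_0,x_0)\}&\text{if }\text{cliff}\notin T,\\
\{(x_0,y_1),(y_0,x_1)\}&\text{if }\text{cliff}\in T\text{, in case (O1)},\\
\{(x_0,y_1),(y_0,x_1),(y_1,x_0),(x_1,y_0)\}&\text{if }\text{cliff}\in T\text{, in case (O2)}.
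\end{cases}
\]
For each $(b,c)\in B$ and $\tau\in T$ do the following. Go down from $b$ by one
step for each $\rr$ in $\alpha_\tau$, and from $c$ by one step for each $\rb$ in
$\beta_\tau$. Attach $\kappa_\tau$ from the first element reached to the second.
Then $b\,[w_\tau]\,c$. Finally, add $z\to m$ for every interior element $z$.

By the shape of cores, no $\Rightarrow$-step leaves a chain. The
$\Rightarrow$-steps between interior elements orient edges of disjoint paths.
So the loops are the only $\Rightarrow$-cycles, and we have a system. It is a
fork, as witnessed by $x_n$ and $y_n$.

Every element outside the chains reduces to both $x_n$ and $y_n$. Hence a
divergence is joinable unless its ends lie on different chains. For such a
divergence we distinguish three cases by its apex.
\begin{enumerate}[(1)]
\item The apex is on a chain. The only possible step between the chains is
$x_0\vdashv y_0$. So $\text{cliff}\in T$ and the divergence is the cliff
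$(x_0,y_1)$ or $(y_0,x_1)$. It is closed by $w_{\text{cliff}}$.
\item The apex is $m$. The divergence is the peak $(x_0,y_0)$ or $(y_0,x_0)$. It
is closed by $\ee$ if $\text{cliff}\in T$, and by $w_{\text{peak}}$ otherwise.
\item The apex is interior. It is adjacent to both chains, so the attached core
has length two and is a peak core or a cliff core. Thus we are in case (O2). The
pattern is stationary and $B$ is symmetric, so the divergence belongs to $B$.
Its type $\tau'$ is that of the core and lies in $T$. It is closed by
$w_{\tau'}$.
\end{enumerate}

Suppose now that $\pp,\pb$ do not occur. Then the fork is plain. In case (O2)
each interior element has at most one $\vdashv$-neighbour, so the graph of
$\vdashv$ is a forest. In case (O1) the chains are linked by two attached paths
of equal length, and possibly by the edge $x_0\vdashv y_0$. A cycle must consist
of two of these three links, with the same endpoints. When the edge is present,
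each attached path has an endpoint of positive index. So the cycle consists of
the two attached paths, does not meet the edge, and is a whole component of even
length.
\end{proof}

\begin{lem}\label{lem:forkII}
If \textup{(O3)} holds, then some fork satisfies $(\Phi,\Psi)$.
\end{lem}

\begin{proof}
Let $w=\gamma\beta$ be the pattern, let $n=3+|w|$, and let $k-1$ be the number
of letters $\rb$ in $\beta$. The fork consists of an element $o$ and two
disjoint copies of the following \emph{half}. Take
\[
o\vdashv x_0\to x_1\to\cdots\to x_n,\qquad x_i\leadsto x_i\quad(i<n).
\]
Attach both $\gamma$ and $\pp\ee$ from $o$ to $x_k$, and add $z\to x_0$ for every
interior element $z$. Then
\[
o\,[w]\,x_1,\qquad o\,[\pp\ee]\,x_k,\qquad x_k\,[\ee\pb]\,o .
\]
As $\gamma$ does not end with a letter of $\bar D$, no $\Rightarrow$-step leaves
a chain. The $\Rightarrow$-steps among $o$ and the interior elements orient
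edges of a tree. So we have a system, and the two copies of $x_n$ make it a
fork.

As $\gamma$ does not begin with $\rr$, the element $o$ is a $\to$-normal form.
Hence the apex of a divergence lies in one half, and each end lies in that half
or is $o$. All elements of the half reduce to $x_n$. So the divergence is
joinable unless one end is $o$ and the other is some $u\ne o$.

If $u$ is $x_0$ or is interior, then $u\to^=x_0\vdashv o$. The divergence is
then closed by $\ee$, $\rr\ee$ or $\ee\rb$, all of which are in $\Psi_0$.
Otherwise $u=x_j$ with $j\ge1$. The apex is adjacent to $o$, so it is $x_0$ or
interior. If it is $x_0$, the divergence is the cliff $(o,x_1)$, which is closed
by $w$. If it is interior, then $j=k$ and the apex is the middle of an attached
path of length two. A peak with ends $o$ and $x_k$ is closed by $\pp\ee$ or
$\ee\pb$, both in $\Phi_0$. The cliff $(x_k,o)$ is closed by $\ee\pb\in\Psi_0$.
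The cliff $(o,x_k)$ arises here only if $\gamma\in\{\ee\rr,\pp\rr,\pb\rr\}$. In
that case $k=1$, and $w$ closes it.
\end{proof}

\subsection{Maximality}

\begin{lem}\label{lem:descent}
Suppose that some system satisfies $(\Phi,\Psi)$ but not $(\Phi_0,\Psi_0)$. Then
an obstruction holds. If the system is plain, then \textup{(O1)} or
\textup{(O2)} holds and is witnessed by patterns without $\pp$ and $\pb$.
\end{lem}

\begin{proof}
Call a divergence \emph{open} if it is not in $[\Phi_0]$. We distinguish two
cases.

(1) There is an open divergence $(b,c)$. Choose an allowed pattern that closes
it. This pattern is not in $\Phi_0$. If its core is wild, (O1) holds. Otherwise
the core spans a divergence with ends $b',c'$, in some order, where
$b\Rightarrow^*b'$ and $c\Rightarrow^*c'$. This divergence is open, since
${\Rightarrow^*}\circ[\Phi_0]\circ{\Leftarrow^*}\subseteq[\Phi_0]$. Repeat the
step with it. If no wild core is ever met, the ends trace out two
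$\Rightarrow$-sequences, which contain only finitely many $\to$-steps. So from
some point on all chosen patterns are stationary. The set $T$ of types that
occur from that point on witnesses (O2).

In a plain system we have $[\Phi_0]=[\Psi_0]$, so case (1) applies. Moreover, a
pattern containing $\pp$ or $\pb$ closes nothing. This proves the last claim.

(2) No divergence is open. Then some cliff $(b,c)$ is not in $[\Psi_0]$. Choose
one with $c$ minimal with respect to $\succ$, and let $w\in\Psi$ close it. If
the core of $w$ is wild, (O1) holds. Assume that it is not. Then the core is
$\epsilon$ or $\ee$, or it spans a divergence. In each case its endpoints are
related by $[\Phi_0]$. If $w$ began with $\rr$, we would get
$b\,[\rr\Phi_0]\,c$. So $w$ does not begin with $\rr$.

Write $w=\gamma\beta$, where $\beta$ is the longest suffix in $\bar D^*$. If
$|\gamma|\le1$, then $\gamma\in\{\epsilon,\ee,\pp\}$ and $w\in\Psi_0$, which is
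impossible. Suppose that $\gamma\in\{\ee\rr,\pp\rr,\pb\rr\}$ and that $\beta$
contains $\rb$. Take $c'$ with $b\,[\gamma]\,c'\,[\beta]\,c$. Then $(b,c')$ is a
cliff and $c\succ c'$. By minimality $b\,[\Psi_0]\,c'$. Since
$\Psi_0\bar D^*\subseteq\Psi_0$, we get $b\,[\Psi_0]\,c$, which is again
impossible. Hence $w$ witnesses (O3).
\end{proof}

\begin{thm}[maximality of the abstract criterion]\label{thm:abstract}
For every criterion $(\Phi,\Psi)$ the following are equivalent:
\textup{(1)} it is sound; \textup{(2)} no fork satisfies it;
\textup{(3)} no obstruction holds; \textup{(4)} it is redundant.
\end{thm}

\begin{proof}
(1) implies (2) because forks are not confluent. (2) implies (3) by
Lemmas~\ref{lem:forkI} and~\ref{lem:forkII}. (3) implies (4) by
Lemma~\ref{lem:descent}. (4) implies (1) by Proposition~\ref{prop:AT}.
\end{proof}

By Proposition~\ref{prop:AT}, the theorem remains true if soundness is defined
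with CRM in place of confluence.

\begin{exa}
Adding any pattern with two letters $\ee$ to $\Phi_0$ or to $\Psi_0$ gives (O1).
Adding $\pp\ee$, or any other pattern of $\Phi_0\setminus\Psi_0$, to $\Psi_0$
gives (O3). So the asymmetry between peaks and cliffs in \cite{AT12} is forced.
On the other hand, one may add $\rb\ee$ to $\Phi_0$ and $\rr\ee\rr$ to $\Psi_0$.
These patterns are not valleys, but no obstruction holds. The resulting
criterion is therefore sound, and it applies to no new system.
\end{exa}

\subsection{Related works}

The plain case of Proposition~\ref{prop:AT} is due to Jouannaud, Kirchner and
Remy \cite{JKR83}. The two chains of Lemma~\ref{lem:forkI} follow the idea of
the classical system $0\gets a\rightleftarrows b\to1$, which is locally
confluent but not confluent \cite{Terese}. Examples of this kind refute one
closing condition at a time, and we know of no earlier classification of all
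extensions.

The decreasing diagram criteria for CRM \cite{Ohl98,FvO13} go beyond
Proposition~\ref{prop:AT} by comparing labels of steps.
Theorem~\ref{thm:abstract} shows that some such extra information is needed for
any improvement.

\section{Maximality of the critical pair conditions}

After fixing notation (subsection 1), we give a general reduction from the
totality problem. It is parametrized by a small TRS that we call a switch
(subsection 2). We then build a switch from each fork and obtain a dichotomy
(subsection 3).

\subsection{Preliminaries}

We use standard notation \cite{Terese}, and all TRSs are finite. A rule
$l\to r$ is \emph{bidirectional} if $r\to l$ is a rule as well, that is, neither
side is a variable and both sides have the same variables. A TRS $\cP$ is
\emph{reversible} if ${\to_\cP}\subseteq{\gets^*_\cP}$. Such a TRS is confluent
and its rules are bidirectional. We put $\cP^\pm=\cP\cup\cP^{-1}$. The TRSs
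$\mathrm C=\{(C)\}$ and $\mathrm{AC}=\{(C),(A)\}$ are reversible
\cite[Example 1.1]{AT12}.

The set $\CP(\cQ,\mathcal R)$ consists of the critical pairs
$\langle u,v\rangle$ in which $u$ results from a $\cQ$-step and $v$ from an
$\mathcal R$-step at the root. The set of \emph{critical cliffs} is
\[
\CC(\cS,\cP)=\CP(\cP^\pm,\cS)\cup\CP(\cS,\cP^\pm)^{-1}.
\]
A triple $(\cS,\cP,\cP')$ is \emph{admissible} if $\cP$ is reversible,
$\cP'\subseteq\cP^\pm$, and $\cS$ terminates relative to $\cP'$. It defines a
system on terms, given by $\to_\cS$, $\leftrightarrow_\cP$ and $\to_{\cP'}$.
This system is confluent if and only if $\cS\cup\cP$ is. The triple
\emph{passes} $(\Phi,\Psi)$ if
\[
\CP(\cS,\cS)\cup\CP(\cS,\cS)^{-1}\subseteq[\Phi]
\qquad\text{and}\qquad\CC(\cS,\cP)\subseteq[\Psi].
\]

\begin{prop}[Theorem 3.8 of \cite{AT12}]\label{prop:linear}
If an admissible triple with linear $\cS$ passes $(\Phi_0,\Psi_0)$, then
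$\cS\cup\cP$ is confluent.
\end{prop}

\begin{prop}[Lemmas 3.4 and 3.5 of \cite{AT12}]\label{prop:lift}
Let $\cP$ be reversible, and let $\blacktriangleright$ be a relation closed under
contexts and substitutions.
\begin{enumerate}[\upshape(1)]
\item If $\blacktriangleright$ contains $\CP(\cS,\cS)$, its inverse, and
${\to^*_\cS}\circ{\gets^*_\cS}$, then it contains every peak.
\item If $\cS$ is linear and $\blacktriangleright$ contains $\CC(\cS,\cP)$ and
${\to^+_\cS}\circ{\leftrightarrow^=_\cP}\circ{\gets^*_\cS}$, then it contains
every cliff. The same holds for left-linear $\cS$ if $\leftrightarrow^=_\cP$ is
replaced by a parallel $\cP^\pm$-step.
\end{enumerate}
\end{prop}

We also use four classical results.
\begin{itemize}
\item A union of confluent, pairwise commuting relations is confluent (Hindley
and Rosen; see \cite{Terese}).
\item The union of two confluent TRSs over disjoint signatures is confluent
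\cite{Toy87a}.
\item A left-linear non-overlapping TRS terminates if every term has an
innermost reduction to a normal form \cite{ODo77}.
\item Let $\cS$ be left-linear and terminating modulo a reversible $\cP$. If
$\CP(\cS,\cS)$ and $\CC(\cS,\cP)$ are contained in
${\to^*_\cS}\circ{\leftrightarrow^*_\cP}\circ{\gets^*_\cS}$, then $\to_\cS$ is
CRM \cite[Theorem 3.3]{Hue80}.
\end{itemize}

A deterministic counter machine, with any number of counters, is \emph{total} if
it halts for every $n$ when started with $n$ in the first counter and $0$ in the
others. Totality is $\Pi^0_2$-complete. For fixed $\cP$, we say that
\emph{confluence is $\Pi^0_2$-complete on} a class of TRSs $\cS$ if there is a
computable map $M\mapsto\cS_M$ into the class such that $\cS_M\cup\cP$ is
confluent exactly when $M$ is total. The matching upper bound holds for all TRSs
\cite{EGZ09}.

\subsection{Switches}

\begin{defi}[switch]
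Let $\cP$ be reversible and let $\cP'\subseteq\cP^\pm$ be ground. A
\emph{switch} for $(\cP,\cP')$ consists of a left-linear TRS $\cG$ of
bidirectional rules and distinct ground terms $u_0,u_1$ such that:
\begin{enumerate}[(S1)]
\item $\cG$ terminates relative to $\cP'$, and $u_0,u_1$ are normal forms of
$\cG\cup\cP'$;
\item $\cG\cup\cP$ is confluent, and every term convertible with $u_0$ by
$\cG\cup\cP$ rewrites by $\cG\cup\cP$ to both $u_0$ and $u_1$;
\item $v\leftrightarrow_\cP u_i$ implies $v\to^*_\cG u_i$, for $i=0,1$.
\end{enumerate}
\end{defi}

Fix a switch and a machine $M$. Let $\Gamma$ be the set of function symbols of
$\cG$, $\cP$, $u_0$ and $u_1$. All symbols introduced below lie outside
$\Gamma$.

Write a configuration of $M$ as $q(\sy s^{n_1}(\sy 0),\dots,\sy s^{n_N}(\sy 0))$,
and let $q_0$ be the initial state. The instructions of $M$ become a set
$\Delta_M$ of linear rules in the usual way. An increment gives a rule
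$q(\dots,x_j,\dots)\to q'(\dots,\sy s(x_j),\dots)$. A test gives two rules
$q(\dots,\sy 0,\dots)\to q'(\dots,\sy 0,\dots)$ and
$q(\dots,\sy s(x_j),\dots)\to q''(\dots,x_j,\dots)$. A halting state gives
$q(x_1,\dots,x_N)\to\sy{stop}$. Put
\begin{align*}
\Delta_0&=\{\,\sy{cur}(\sy s(x),y)\to\sy{cur}(x,\sy s(y)),\quad
 \sy{cur}(\sy 0,y)\to q_0(y,\sy 0,\dots,\sy 0)\,\},\\
\Delta_1&=\{\,\sy{cur}(x,\sy s(y))\to\sy{cur}(\sy s(x),y),\quad
 \sy{cur}(x,\sy 0)\to\sy{stop}\,\}\cup\Delta_M,\\
\cM&=\{\,\sy f(u_i,l)\to\sy f(u_0,r)\mid i\in\{0,1\},\ l\to r\in\Delta_i\,\},
\qquad\cS_M=\cG\cup\cM .
\end{align*}
The four rules for $\sy{cur}$ are taken from Endrullis, Geuvers and Zantema
\cite[Section 4]{EGZ09}. The first argument of $\sy f$ is added here to remove
their overlaps and their non-termination. A $\Delta_1$-rule resets this argument
to $u_0$, and only $\cP$-steps can start turning it into $u_1$ again.

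\begin{lem}\label{lem:cp}
The critical pairs in $\CP(\cS_M,\cS_M)$ and $\CP(\cS_M,\cP^\pm)$ are those of
$\cG$. The pairs in $\CP(\cP^\pm,\cS_M)$ are those of $\cG$ together with
further pairs $\langle u,v\rangle$ such that $u\to^+_{\cS_M}v$.
\end{lem}

\begin{proof}
No two left-hand sides within one $\Delta_i$ unify, and $u_0\ne u_1$. So $\cM$
is non-overlapping. The symbol $\sy f$ does not occur in $\cG\cup\cP$. A rule of
$\cG\cup\cP^\pm$ can overlap $\sy f(u_i,l)$ only inside the ground term $u_i$.
For $\cG$ this is excluded by (S1). For $\cP^\pm$ it yields a pair
$\langle\sy f(v,l),\sy f(u_0,r)\rangle$ with $v\leftrightarrow_\cP u_i$, and
(S3) gives $\sy f(v,l)\to^*_\cG\sy f(u_i,l)\to_\cM\sy f(u_0,r)$.
\end{proof}

\begin{lem}\label{lem:sn}
$\cS_M$ terminates relative to $\cP'$.
\end{lem}

\begin{proof}
Call a term \emph{bounded} if no $(\cS_M\cup\cP')$-sequence from it has
infinitely many $\cS_M$-steps. Subterms and reducts of bounded terms are
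bounded. A root step leads from a root symbol in $\Gamma$ to a root symbol in
$\Gamma$, or from $\sy f$ to $\sy f$, and no other root symbol ever changes. In
particular, a term with bounded arguments and with root outside
$\Gamma\cup\{\sy f\}$ is bounded. Assume that $t$ is an unbounded term of least
size, and fix a sequence from $t$ with infinitely many $\cS_M$-steps.

Suppose that the root of $t$ is $\sy f$. A root step produces
$\sy f(u_0,r\sigma)$, where $\sigma$ has bounded values. So the arguments stay
bounded, and there must be infinitely many root steps. All but the first use
$\Delta_0$, because $u_0$ is a normal form. The first rule of $\Delta_0$ lowers
the number of leading symbols $\sy s$ in the first argument of $\sy{cur}$, and
steps below the root do not change this number. The second rule removes
$\sy{cur}$. This is a contradiction.

Suppose that the root of $t$ is in $\Gamma$. Call the maximal subterms whose
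root is not in $\Gamma$ \emph{aliens}. They are bounded, and they remain aliens
when rewritten. Replacing all aliens by one variable maps the steps above the
aliens to $(\cG\cup\cP')$-steps. By (S1), only finitely many of these are
$\cG$-steps. Since $\cP'$ is ground, no alien is copied after the last of them.
So all further $\cS_M$-steps occur in finitely many bounded terms, again a
contradiction.
\end{proof}

\begin{lem}\label{lem:cr}
$\cS_M\cup\cP$ is confluent if and only if $M$ is total.
\end{lem}

\begin{proof}
Let $\cQ=\cG\cup\cP$, and let $K$ be the set of terms $\cQ$-convertible with
$u_0$. The rules of $\cQ$ are bidirectional, so $K$ consists of ground terms
over $\Gamma$. Let $\rhd$ denote rewriting at the root by
$\Delta_0\cup\Delta_1$.

($\Rightarrow$) By (S2), $t\rhd t'$ implies that $\sy f(u_0,t)$ rewrites to
$\sy f(u_0,t')$. Hence $\sy f(u_0,\sy{cur}(\sy 0,\sy s^n(\sy 0)))$ rewrites both
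to $\sy f(u_0,\sy{stop})$ and to $\sy f(u_0,d)$, where $d$ is the initial
configuration for input $n$. In a reduct of the former, the second argument is
$\sy{stop}$. In a reduct of the latter, it is a $\rhd$-reduct of $d$. So
confluence implies that $M$ halts on $n$.

($\Leftarrow$) We first show that $\rhd$ is confluent on all terms. On terms
whose root is not $\sy{cur}$ it is deterministic, and it never creates the root
$\sy{cur}$. Fix $n$ and terms $t_1,t_2$ whose roots are not $\sy s$. The terms
$\sy{cur}(\sy s^i(t_1),\sy s^j(t_2))$ with $i+j=n$ are mutually reachable. The
only steps leaving this set lead to $q_0(\sy s^n(t_2),\sy 0,\dots,\sy 0)$, if
$t_1=\sy 0$, and to $\sy{stop}$, if $t_2=\sy 0$. If both steps exist, the first
term reduces to the second because $M$ is total. So $\rhd$ is confluent.

Take a new unary symbol $\sy h$ and let
$\cH=\{\sy h(l)\to\sy h(r)\mid l\to r\in\Delta_0\cup\Delta_1\}$. Let $\to_j$
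consist of the $\cH$-steps whose redex has exactly $j$ symbols $\sy h$ strictly
above it. Each $\to_j$ applies $\rhd$ at fixed parallel positions, so it is
confluent. For $i<j$, a redex of $\to_j$ is parallel to a given redex of $\to_i$
or lies in its substitution part. The rules of $\cH$ are linear, and on each
side every variable lies below exactly one $\sy h$. Hence
${\gets_i}\circ{\to_j}\subseteq{\to^=_j}\circ{\gets_i}$, and the two relations
commute. By the Hindley--Rosen lemma $\cH$ is confluent, over any signature. By
(S2) and Toyama's theorem $\cQ\cup\cH$ is confluent.

Define $\varphi$ on terms without $\sy h$ by
$\varphi(\sy f(v,t))=\sy h(\varphi(t))$ if $v\in K$, and homomorphically in all
other cases. Let $\psi$ replace every $\sy h(\cdot)$ by $\sy f(u_0,\cdot)$. Then:
\begin{enumerate}[(a)]
\item $t\to_{\cS_M\cup\cP}t'$ implies $\varphi(t)\to^=_{\cQ\cup\cH}\varphi(t')$;
\item $t\to_{\cQ\cup\cH}t'$ implies $\psi(t)\to^*_{\cS_M\cup\cP}\psi(t')$;
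\item $t\to^*_\cQ\psi(\varphi(t))$.
\end{enumerate}
Items (b) and (c) follow from (S2). Item (a) follows by induction on the
position of the step, since no step changes whether the first argument of an
$\sy f$ above it belongs to $K$. For $\cQ$-steps this holds by the definition of
$K$. For $\cM$-steps it holds because that argument contains $\sy f$ before and
after the step.

Now let $t_1,t_2$ be reducts of one term. By (a), $\varphi(t_1)$ and
$\varphi(t_2)$ have a common $(\cQ\cup\cH)$-reduct $t_3$. By (c) and (b), both
$t_1$ and $t_2$ rewrite to $\psi(t_3)$.
\end{proof}

\subsection{A dichotomy for linear TRSs}

\begin{lem}\label{lem:forkswitch}
Suppose that a fork satisfies $(\Phi,\Psi)$.
\begin{enumerate}[\upshape(1)]
\item There are $\cP,\cP'$ and a switch for $(\cP,\cP')$ such that
$(\cG,\cP,\cP')$ passes $(\Phi,\Psi)$ and all rules of $\cG$ and $\cP$ are
between constants.
\item Suppose that the fork is plain and that each component of the graph of
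$\vdashv$ is a tree or an even cycle. Then for $\cP\in\{\mathrm C,\mathrm{AC}\}$
there is a switch for $(\cP,\emptyset)$ with ground $\cG$ such that
$(\cG,\cP,\emptyset)$ passes $(\Phi,\Psi)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u_0,u_1$ be the two distinguished normal forms of the fork. We enlarge the
fork in two stages.

First, list its elements as $a_1,\dots,a_N$ so that each $a_{i+1}$ is related to
an earlier element by $\to$, $\gets$ or $\vdashv$. Add new elements
$t_1,\dots,t_N$ with $t_i\to a_i$ and $t_{i+1}\to t_i$. Then $t_i$ reduces to
$a_1,\dots,a_i$. The only new non-trivial divergences are the peaks with ends
$t_i$ and $a_{i+1}$, and these are in $[\Phi_0]$. The element $t=t_N$ reduces to
every element.

Second, add a set $Z$ of new elements with $z\to t$ for all $z\in Z$. Also add
$\vdashv$-edges, each with an endpoint in $Z$, so that the graph of $\vdashv$
becomes connected. We specify $Z$ and these edges below. A divergence with apex
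in $Z$ has the form $(b,t)$, where $t\to^*b$ or $b\to t$. Any other new
divergence is a cliff $(z,c)$ with $z\in Z$, and then $z\to t\to^*c$. So the
enlarged system satisfies $(\Phi,\Psi)$. All $\vdashv$-neighbours of $u_0$ and
$u_1$ lie in $Z$, and hence reduce to both.

(1) Let $Z=\{z\}$ and join $z$ to all other elements. Regard the elements as
constants, and let $\cG$, $\cP$ and $\cP'$ be the relations $\to$, $\vdashv$ and
$\leadsto$, read as sets of rules.

(2) The graph of $\vdashv$ after the first stage is an induced subgraph of a
hypercube $\{0,1\}^d$. Indeed, a rooted tree embeds by sending each vertex to
the set of edges on its path from the root. A cycle of length $2k$ embeds as the
vectors $1^j0^{k-j}$ and $0^j1^{k-j}$. Different components are kept
non-adjacent by appending a different unit vector to each. Let $Z$ be the set of
remaining vertices of the cube, and add all remaining edges of the cube.
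Represent the vertex $(i_1,\dots,i_d)$ by the term
$\sy g(\mathbf i_1,\dots,\mathbf i_d)$, where $\mathbf 0=\sy a+\sy b$ and
$\mathbf 1=\sy b+\sy a$. The $\cP^\pm$-steps from these terms are exactly the
edges of the cube. Let $\cG$ be the relation $\to$, read as a set of ground
rules.

In both cases, the occurrences of elements in a term are parallel and are
rewritten independently, and a step creates no further occurrence. This gives
(S1). The two sides of each rule of $\cG$ are $\cP$-convertible, so $\cG\cup\cP$
is reversible. This gives (S2). We have already checked (S3). Finally, every
critical pair in question is a divergence of the enlarged system, and its
closing path is also a path between terms.
\end{proof}

\begin{thm}[dichotomy for linear $\cS$]\label{thm:dichotomy}
Let $(\Phi,\Psi)$ be a criterion.
\begin{enumerate}[\upshape(1)]
\item If no obstruction holds, then every admissible triple with linear $\cS$
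that passes $(\Phi,\Psi)$ already passes $(\Phi_0,\Psi_0)$.
\item If an obstruction holds, then there are fixed ground TRSs $\cP,\cP'$ for
which confluence is $\Pi^0_2$-complete on the linear TRSs $\cS$ such that
$(\cS,\cP,\cP')$ is admissible and passes $(\Phi,\Psi)$.
\item If some plain system satisfies $(\Phi,\Psi)$ but not $(\Phi_0,\Psi_0)$,
then the completeness in \textup{(2)} also holds with $\cP'=\emptyset$ and
$\cP=\mathrm C$, and with $\cP'=\emptyset$ and $\cP=\mathrm{AC}$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The relations $[\Phi]$ and $[\Psi]$ are closed under contexts and
substitutions, and they contain $[\Phi_0]$ and $[\Psi_0]$, respectively. By
Proposition~\ref{prop:lift}, the system of the triple satisfies $(\Phi,\Psi)$.
By Theorem~\ref{thm:abstract} it satisfies $(\Phi_0,\Psi_0)$. In particular, its
critical pairs are closed as required.

(2) Theorem~\ref{thm:abstract} gives a fork, and Lemma~\ref{lem:forkswitch}(1)
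gives a switch. The TRS $\cS_M$ is linear. The triple $(\cS_M,\cP,\cP')$ is
admissible by Lemma~\ref{lem:sn}, and it passes $(\Phi,\Psi)$ by
Lemma~\ref{lem:cp}. Now apply Lemma~\ref{lem:cr}.

(3) Argue as for (2), using the plain cases of Lemmas~\ref{lem:descent}
and~\ref{lem:forkI}, followed by Lemma~\ref{lem:forkswitch}(2).
\end{proof}

\begin{cor}\label{cor:re}
For each class in Theorem~\ref{thm:dichotomy}\textup{(2)} or \textup{(3)}, and
each recursively enumerable set $\mathcal E$ of confluent TRSs, the class
contains some $\cS$ such that $\cS\cup\cP$ is confluent but not in $\mathcal E$.
\end{cor}

\begin{proof}
Otherwise totality would be recursively enumerable.
\end{proof}

For instance, $\mathcal E$ may be the set of TRSs on which reduction-preserving
completion succeeds with a given sound termination prover. The corollary applies
equally to the hard classes of the next section.

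\section{The side conditions}

We now turn to the hypotheses that are not closing patterns. We first sharpen
the two-step case and treat parallel critical pairs (subsection 1), and then
treat right-linearity and the variable condition (subsection 2). A stronger
termination hypothesis does permit an improvement (subsection 3). The section
ends with a comparison (subsection 4).

The left-linear criterion of \cite{AT12} reads as follows for $\cP'=\emptyset$.
An \emph{inner parallel critical pair} $\langle u,v\rangle_X$ arises when one or
more rules of $\cP^\pm$ overlap a rule of $\cS$ at parallel non-root positions.
Here $u$ results from contracting all these $\cP^\pm$-redexes, $X$ is the set of
variables occurring in them, and $v$ results from the $\cS$-step. We write
$\rightrightarrows$ for a parallel $\cP^\pm$-step, which may be empty.

\begin{prop}[Corollary 3.29 of \cite{AT12}]\label{prop:pcp}
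Let $\cS$ be left-linear and terminating, and let $\cP$ be reversible. Suppose
that $\CP(\cS,\cS)$ and $\CP(\cS,\cP^\pm)$ are contained in
${\to^*_\cS}\circ{\rightrightarrows}\circ{\gets^*_\cS}$. Suppose also that for
every inner parallel critical pair $\langle u,v\rangle_X$ we have
$u\to^*_\cS u'\leftleftarrows v'\gets^*_\cS v$, where all variables of $u'$ at or
below the positions of the parallel step belong to $X$. Then $\cS\cup\cP$ is
confluent.
\end{prop}

The last requirement is the \emph{variable condition}. In the hardness results
below, $\cS$ is non-overlapping and $\CP(\cS,\cP^\pm)=\emptyset$. We call such a
left-linear terminating $\cS$ \emph{tame} for $\cP$. A tame TRS is itself
confluent, and only the pairs in $\CP(\cP^\pm,\cS)$ need to be closed.

\subsection{Two steps and ordinary critical pairs}

The completion procedure of \cite{AT12} first compares the normal forms of the
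two sides of a critical pair. The next theorem shows that two steps are too many
even in this strict form.

\begin{thm}[two steps]\label{thm:two}
Let $\cP$ be a reversible TRS that has a rule $l\to r$ with $l\ne r$. Confluence
is $\Pi^0_2$-complete on the linear tame TRSs $\cS$ such that, for every
$\langle u,v\rangle\in\CP(\cP^\pm,\cS)$, the $\cS$-normal forms of $u$ and $v$
are at most two $\leftrightarrow_\cP$-steps apart. For $\cP=\mathrm{AC}$ this
remains true if $\cS$ must be compatible with a lexicographic path order.
\end{thm}

\begin{proof}
Replace the variables of $l$ and $r$ by distinct new constants, obtaining ground
terms $t_0\ne t_1$. With a new symbol $\sy g$, put
\[
u_i=\sy g(t_i,t_i,t_i,t_i),\qquad
\cG=\{\,v\to u_i\mid i\in\{0,1\},\ v\leftrightarrow_\cP u_i,\ v\ne u_i\,\}.
\]
This is a finite set of ground rules, in which $\sy g$ occurs only at roots. The
terms $u_0,u_1$ are $\cP$-convertible, and their distance in the graph of
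$\leftrightarrow_\cP$ is at least four. The rest of the argument uses only these
facts.

They imply that $\cG$ is non-overlapping and that $u_0,u_1$ are normal forms.
Each $\cG$-step lowers the number of redexes, so (S1) holds with
$\cP'=\emptyset$. The TRS $\cG\cup\cP$ is reversible, so (S2) holds. Condition
(S3) holds by definition.

A pair in $\CP(\cP^\pm,\cG)$ has the form $\langle v',u_i\rangle$, where $v'$ is
at distance at most two from $u_i$. Then $v'$ is at distance at least two from
$u_{1-i}$. So $v'$ rewrites to $u_i$ or is a normal form, and the required
condition holds in both cases. Lemmas~\ref{lem:cp}--\ref{lem:cr} now give the
first claim.

For $\cP=\mathrm{AC}$, take instead $u_i=\sy g(t_i,t_i)$ with
$t_0=\sy a+(\sy a+\sy b)$ and $t_1=\sy b+(\sy a+\sy a)$. The neighbours of $t_0$
are
\[
(\sy a+\sy b)+\sy a,\qquad \sy a+(\sy b+\sy a),\qquad (\sy a+\sy a)+\sy b .
\]
The neighbours of $t_1$, other than itself, are $(\sy a+\sy a)+\sy b$ and
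$(\sy b+\sy a)+\sy a$. So $t_0,t_1$ are at distance two, and $u_0,u_1$ are at
distance four. Use the left-to-right lexicographic path order for a total
precedence in which ${+}>\sy b>\sy a$, the symbol $\sy f$ is greatest, and
$\sy{cur}$ is second. Each listed neighbour of $t_i$ is greater than $t_i$, so
the rules of $\cG$ decrease. We have $t_1>t_0$ and hence $u_1>u_0$, so the rules
of $\cM$ coming from $\Delta_1$ decrease. Both rules of $\Delta_0$ decrease, and
hence so do the remaining rules of $\cM$.
\end{proof}

\begin{thm}[ordinary critical pairs]\label{thm:ordinary}
Let $\cP\in\{\mathrm C,\mathrm{AC}\}$. Confluence is $\Pi^0_2$-complete on the
linear tame TRSs $\cS$ that satisfy the hypotheses of
Proposition~\ref{prop:pcp}, including the variable condition, for ordinary
critical pairs in place of parallel ones.
\end{thm}

\begin{proof}
Use the first switch of the preceding proof with $t_0=\sy a+\sy b$ and
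$t_1=\sy b+\sy a$. In a pair $\langle v',u_i\rangle\in\CP(\cP^\pm,\cG)$, the term
$v'$ differs from $u_i$ in two arguments or in none. So $v'\leftleftarrows u_i$,
and the variable condition holds because both terms are ground. The further
pairs of Lemma~\ref{lem:cp} are closed with an empty parallel step. Apply
Lemmas~\ref{lem:sn} and~\ref{lem:cr}.
\end{proof}

\subsection{Right-linearity and the variable condition}

In Example~\ref{exa:dup} the three bits are at parallel positions, so parallel
critical pairs detect the failure. To prevent this, we store the bits one below
the other. Define
\[
0[t]=\sy k(t)+\sy a,\qquad 1[t]=\sy a+\sy k(t),\qquad
\langle i\rangle=i[\sy a],\qquad\langle ijk\rangle=i[j[k[\sy a]]]
\]
for $i,j,k\in\{0,1\}$. Let $u_i=\sy g(\langle iii\rangle)$ and
$\cG=\cG_1\cup\cG_2$, where
\begin{align*}
\cG_1&=\{\,\sy{dup}(x)\to\sy g(\sy{push}(x,\sy{push}(x,x)))\,\}\cup
 \{\,\sy{push}(\langle i\rangle,y)\to i[y]\mid i=0,1\,\},\\
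\cG_2&=\{\,\sy g(\langle ijk\rangle)\to\sy{dup}(\langle m\rangle)\mid
 i,j,k\text{ not all equal, with majority }m\,\}.
\end{align*}
Note that $\sy{dup}(\langle i\rangle)\to^*_{\cG_1}u_i$.

\begin{lem}\label{lem:dupswitch}
Let $\cP\in\{\mathrm C,\mathrm{AC}\}$. Then $\cG,u_0,u_1$ form a switch for
$(\cP,\emptyset)$, the TRS $\cG$ is tame, and
$\CP(\cP^\pm,\cG)\subseteq{\to^*_\cG}\circ{\leftrightarrow^=_\cP}\circ{\gets^*_\cG}$.
\end{lem}

\begin{proof}
The rules are left-linear, bidirectional and non-overlapping, and $u_0,u_1$ are
normal forms. No left-hand side has the root $+$, so
$\CP(\cG,\cP^\pm)=\emptyset$.

For termination, by O'Donnell's theorem it suffices to normalize, by innermost
steps, each redex whose arguments are normal forms. A $\sy{push}$-redex reaches
a normal form in one step. The reduct of $\sy{dup}(t)$ is a normal form unless
$t=\langle i\rangle$, in which case two more steps lead to $u_i$. A
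$\cG_2$-redex rewrites to $\sy{dup}(\langle m\rangle)$, which was just treated.
This proves (S1).

In the left-hand sides of $\cG$ and in $u_0,u_1$, every argument of $+$ has the
root $\sy k$ or $\sy a$. So only $(C)$ applies there, and it flips one bit. The
critical pairs of the $\sy{push}$-rules are closed by
\[
\sy{push}(\langle1-i\rangle,y)\to_{\cG_1}(1-i)[y]\leftrightarrow_\cP i[y].
\]
Those of $\cG_2$ have the form
$\langle\sy g(\langle i'j'k'\rangle),\sy{dup}(\langle m\rangle)\rangle$. If
$i',j',k'$ are all equal, they equal $m$, and the second term rewrites to the
first. Otherwise the first term rewrites to some $\sy{dup}(\langle m'\rangle)$,
and $\sy{dup}(\langle m'\rangle)\leftrightarrow^=_\cP\sy{dup}(\langle m\rangle)$.
A neighbour of $u_i$ has majority $i$, so it rewrites to
$\sy{dup}(\langle i\rangle)$ and then to $u_i$. This proves (S3).

Interpret, over the natural numbers, $+$ as addition, $\sy a$ as $0$, $\sy k$
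and $\sy g$ as the identity, $\sy{push}(x,y)$ as $x+y+1$, and $\sy{dup}(x)$ as
$3x+3$. This shows that $\cG_1$ terminates modulo $\cP$. By Huet's theorem
$\to_{\cG_1}$ is CRM. The two sides of a $\cG_2$-rule are convertible by
$\cG_1\cup\cP$, since
$\sy{dup}(\langle m\rangle)\to^*_{\cG_1}u_m\leftrightarrow^*_\cP\sy g(\langle ijk\rangle)$.
So any two terms convertible by $\cG\cup\cP$ are related by
${\to^*_{\cG_1}}\circ{\leftrightarrow^*_\cP}\circ{\gets^*_{\cG_1}}$. As $\cP$ is
reversible, $\cG\cup\cP$ is confluent. As $u_0$ is a normal form, every term
convertible with it rewrites to a term $\cP$-convertible with $u_0$, and hence
to both $u_0$ and $u_1$. This proves (S2).
\end{proof}

\begin{thm}[right-linearity and the variable condition]\label{thm:dup}
Let $\cP\in\{\mathrm C,\mathrm{AC}\}$. Confluence is $\Pi^0_2$-complete on the
tame TRSs $\cS$ such that
\begin{enumerate}[\upshape(1)]
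\item all rules but one are linear;
\item every inner parallel critical pair is an ordinary critical pair; and
\item $\CP(\cP^\pm,\cS)\subseteq{\to^*_\cS}\circ{\leftrightarrow^=_\cP}\circ{\gets^*_\cS}$.
\end{enumerate}
These TRSs satisfy all hypotheses of Proposition~\ref{prop:linear} (with
$\cP'=\emptyset$) except right-linearity, and all hypotheses of
Proposition~\ref{prop:pcp} except possibly the variable condition.
\end{thm}

\begin{proof}
Apply Lemmas~\ref{lem:cp}--\ref{lem:cr} to the switch of
Lemma~\ref{lem:dupswitch}. Only the rule for $\sy{dup}$ is not linear. In each
left-hand side of $\cS_M$ all occurrences of $+$ lie on one branch, which gives
(2). The last sentence of the theorem follows from tameness, (2) and (3).
\end{proof}

\begin{exa}
The TRS $\cG\cup\{u_0\to\sy L,\ u_1\to\sy R\}$ has eleven rules. By the same
arguments it is tame and has properties (1)--(3). Its union with $\cP$ is not
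confluent, since $u_0$ rewrites to both $\sy L$ and $\sy R$. The variable
condition fails only for the two critical pairs of the $\sy{push}$-rules.
\end{exa}

\subsection{Total termination}

The rule for $\sy{dup}$ is modelled on Toyama's rule
$\sy f(\sy 0,\sy 1,x)\to\sy f(x,x,x)$ \cite{Toy87b}, which cannot be oriented by
a total monotone order. We show that some such feature is unavoidable.

A \emph{total algebra} is a non-empty algebra with a well-founded total order in
which every operation is strictly monotone in each argument \cite{FZ96}.
Lexicographic path orders and Knuth--Bendix orders over a total precedence yield
such algebras, as do polynomial interpretations over the natural numbers.

The \emph{multistep} relation $\multimap$ of $\cP^\pm$ is the least relation
such that $x\multimap x$ for variables $x$, and $l\sigma\multimap r\tau$ whenever
$\sigma(x)\multimap\tau(x)$ for all variables $x$ of $l$ and either
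$l\to r\in\cP^\pm$ or $l=r=f(x_1,\dots,x_n)$. It is symmetric, is closed under
contexts and substitutions, and contains $\rightrightarrows$.

Fix a total algebra and an assignment of its elements to the variables. Write
$|t|$ for the value of $t$. The next lemma uses an idea from ordered completion
\cite{BDP89}: perform each equational step in the direction in which it
decreases.

\begin{lem}\label{lem:multi}
If $s\multimap t$, then there is a $\leftrightarrow_\cP$-conversion from $s$ to
$t$ in which all terms have value at most $\max(|s|,|t|)$.
\end{lem}

\begin{proof}
We use induction on the definition of $\multimap$. The case of a variable is
trivial, so let $s=l\sigma$ and $t=r\tau$. For each variable $x$ of $l$, let
$\mu(x)$ be one of $\sigma(x),\tau(x)$ with the least value. There is a
conversion from $\sigma(x)$ to $\mu(x)$ with all values at most $|\sigma(x)|$.
It is empty if $\mu(x)=\sigma(x)$, and is given by the induction hypothesis
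otherwise. Perform these conversions at the variable occurrences of $l$, one
after the other. By monotonicity we obtain a conversion from $l\sigma$ to $l\mu$
with values at most $|s|$. In the same way we obtain one from $r\tau$ to $r\mu$
with values at most $|t|$. Finally, $l\mu\leftrightarrow^=_\cP r\mu$.
\end{proof}

\begin{thm}[criterion for total termination]\label{thm:total}
Let $\cS$ be left-linear, $\cP$ reversible and $\cP'\subseteq\cP^\pm$, and put
${\Rightarrow}={\to_{\cS\cup\cP'}}$. Suppose that, in some total algebra and
under all assignments, the rules of $\cS$ decrease strictly and those of $\cP'$
decrease weakly. Suppose also that
\begin{enumerate}[\upshape(i)]
\item $\CP(\cS,\cS)\subseteq{\Rightarrow^*}\circ{\multimap}\circ{\Leftarrow^*}$, and
\item $\CC(\cS,\cP)\subseteq({\leftrightarrow^=_\cP}\circ{\Leftarrow^*})\cup
({\to_\cS}\circ{\Rightarrow^*}\circ{\multimap}\circ{\Leftarrow^*})$.
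\end{enumerate}
Then $\cS\cup\cP$ is confluent.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:lift}, every peak is closed as in (i) and every cliff
as in (ii). Following \cite{AT12}, label a step $a\to_\cS b$ with the multiset
$\{|a|\}$ and a step $a\leftrightarrow_\cP b$ with $\{|a|,|b|\}$, and compare
labels in the multiset order. By \cite[Lemma 2.1]{AT12}, $\to_\cS$ is CRM
provided that each divergence is closed by a conversion in which every label is
smaller than one of the two labels of the divergence. We regard $\cP'$-steps as
$\leftrightarrow_\cP$-steps and expand multisteps by Lemma~\ref{lem:multi}.

For a peak $b\gets_\cS a\to_\cS c$, all terms of the closing conversion have
value below $|a|$. So all its labels are smaller than $\{|a|\}$.

Consider a cliff $b\leftrightarrow_\cP a\to_\cS c$, whose first step has the
label $\{|a|,|b|\}$. In the first alternative of (ii), a step
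$b\leftrightarrow_\cP v$ has $|v|\le|c|<|a|$, so its label is smaller. In the
second alternative, the first step has the smaller label $\{|b|\}$. In both
alternatives, all remaining steps connect terms of value below $\max(|a|,|b|)$,
so their labels are smaller too.

Hence $\to_\cS$ is CRM. Since $\cP$ is reversible, $\cS\cup\cP$ is confluent.
\end{proof}

\begin{cor}
In Proposition~\ref{prop:linear}, linearity of $\cS$ may be weakened to
left-linearity if some total algebra orients $\cS$ strictly and $\cP'$ weakly.
\end{cor}

\begin{rem}
The two obvious relaxations of Theorem~\ref{thm:total} fail.

First, $\multimap$ cannot be replaced by at most two consecutive $\cP$-steps.
Apply Lemmas~\ref{lem:forkI} and~\ref{lem:forkswitch}(1) to
$(\Phi_0,\Psi_0\cup\{\rr\ee\ee\})$, and take a machine $M$ that is not total.
Then $\cP'=\emptyset$, and $\cG$ is an acyclic relation on constants. So $\cS_M$
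is compatible with a lexicographic path order whose precedence extends $\cG$ and
has $u_1>u_0$, with $\sy f$ and $\sy{cur}$ on top as before. But $\cS_M\cup\cP$
is not confluent.

Second, the single step in the first alternative of (ii) cannot be made
parallel. Take constants $\sy o,\sy c,\sy d,\sy L_1,\sy L_2$. For $n=1,2$, let
$\cP$ contain $\sy o\to\sy g_n(\sy c,\sy c)$, $\sy c\to\sy d$ and their inverses,
and let $\cS$ contain
\[
\sy g_n(\sy c,\sy d)\to\sy g_n(\sy d,\sy d),\qquad
\sy g_n(\sy d,\sy c)\to\sy g_n(\sy d,\sy d),\qquad
\sy g_n(\sy d,\sy d)\to\sy L_n .
\]
A lexicographic path order with $\sy c>\sy d$ and $\sy g_n>\sy L_n$ orients
$\cS$. All critical pairs are joinable except
$\langle\sy g_n(\sy c,\sy c),\sy g_n(\sy d,\sy d)\rangle$, which is a parallel
step. But $\sy o$ rewrites to both $\sy L_1$ and $\sy L_2$.
\end{rem}

\subsection{Comparison}

Table~\ref{tab:summary} shows the resulting picture for $\cP=\mathrm{AC}$ and
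$\cP'=\emptyset$.

\begin{table}[ht]
\centering\small
\caption{Confluence of $\cS\cup\mathrm{AC}$ for terminating $\cS$}
\label{tab:summary}
\begin{tabular}{l|l|l|l}\hline
$\cS$&critical pairs&$\cP$-steps allowed&confluence\\\hline
linear&ordinary&one&always (Prop.~\ref{prop:linear})\\
linear&ordinary&two&$\Pi^0_2$-complete (Thm.~\ref{thm:two})\\
left-linear&ordinary&one&$\Pi^0_2$-complete (Thm.~\ref{thm:dup})\\
left-linear, total algebra&ordinary&one&always (Thm.~\ref{thm:total})\\
left-linear&parallel&parallel, with variable cond.&always (Prop.~\ref{prop:pcp})\\
linear&ordinary&parallel, with variable cond.&$\Pi^0_2$-complete (Thm.~\ref{thm:ordinary})\\
left-linear&parallel&one, no variable cond.&$\Pi^0_2$-complete (Thm.~\ref{thm:dup})\\\hline
\end{tabular}
\end{table}

The closest earlier counterexample is that of Niederhauser, Hirokawa and
Middeldorp \cite[Section 3]{NHM}. It is a terminating TRS whose prime critical
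pairs are joinable modulo AC but which is not CRM. Example~\ref{exa:two} is in
the same spirit. Narendran and Otto \cite{NO88} proved that confluence is
undecidable for length-reducing string rules together with one commutation rule.
Endrullis, Geuvers and Zantema \cite{EGZ09} proved that confluence of arbitrary
TRSs is $\Pi^0_2$-complete. Neither result restricts how critical pairs are
closed, whereas our hard instances violate just one hypothesis of a sound
criterion.

The variable condition goes back to Toyama \cite{Toy81}; see \cite{SH} for later
developments. Aoto and Toyama show that it is needed for one lemma of their
proof \cite[Example 3.24]{AT12}. Theorem~\ref{thm:dup} shows that their
criterion itself fails without it.

\section{Conclusion}

The closing patterns of Aoto and Toyama admit no useful extension. For linear
$\cS$, every set of further patterns either adds no system or yields a class on
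which confluence is $\Pi^0_2$-complete. For commutativity, with or without
associativity, the same jump occurs when right-linearity, parallel critical
pairs or the variable condition is given up. A stronger criterion of this kind
must therefore use other information. Theorem~\ref{thm:total} is one instance:
a total order on values makes right-linearity unnecessary.

\end{document}
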